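# WORST-CASE EXPONENTIAL LOWER BOUNDS FOR LINEARIZED BREGMAN ALGORITHMS UNDER EVERY FIXED PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Zhang and Cheng showed that row orthonormalization optimizes a convergence guarantee for the linearized Bregman algorithm (LBreg). We exhibit a difficulty that no fixed left preconditioner removes. For $0<\delta<1$ and odd $d\ge7$, we construct a rational matrix with $O(d/\delta^5)$ columns and a family of 0–1 signals, all recovered by basis pursuit. Under every left preconditioner, for all but a fraction $\delta$ of the signals, the iterates change support at least $2^{d-5}$ times before their maximum-norm error falls below that of the zero vector. This holds for the plain, Nesterov accelerated and restarted algorithms, with any constant step size up to the usual bound. The augmentation parameter must be exponentially large in $d$, which is unavoidable. The same matrix gives exponential lower bounds for the preconditioned inverse scale space flow and Lasso path. We also show that orthonormalization can increase the iteration count of LBreg by an exponential factor.

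**Key words:** *linearized Bregman iteration, preconditioning, lower bound, inverse scale space, Lasso path*

**Mathematics Subject Classification:** *90C25, 90C60, 65F08*

## 1 Introduction

The linearized Bregman (LBreg) algorithm [15] has been accelerated by kicking [13], by extrapolation and restarts [7, 16], and by preconditioning [14]. This paper asks how much preconditioning can achieve in the worst case.

### 1.1 The LBreg algorithm

Let $A\in\mathbb R^{m\times n}$ have full row rank. LBreg approaches the basis pursuit problem

$$\min_x\{\|x\|_1: Ax=b\}\tag{1.1}$$

through the augmented model

$$\min_x\Big\{\|x\|_1+\frac1{2\alpha}\|x\|_2^2: Ax=b\Big\}.\tag{1.2}$$

It is gradient descent on the dual objective

$$g(y)=-b^Ty+\frac\alpha2\|\operatorname{shrink}(A^Ty)\|_2^2,\tag{1.3}$$

where $\operatorname{shrink}(\nu)=\operatorname{sign}(\nu)\max(|\nu|-1,0)$ acts entrywise.

For large $\alpha$, the algorithm spends long stretches with an unchanged support. Kicking [13] is designed to skip these stretches. The adaptive inverse scale space method [4] follows the limiting flow and crosses each stretch in one step. A large iteration count may therefore be harmless. We count *support changes*, which would remain even if every stretch could be crossed exactly at unit cost.

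### 1.2 Preconditioned and accelerated LBreg algorithms

Every system equivalent to $Ax=b$ has the form $PAx=Pb$, where $P$ has full column rank. We call any such $P$ a *preconditioner* and put $H=P^TP$. After multiplying the dual variable by $P^T$, the algorithms applied to $PAx=Pb$ take the following form.

---
**Algorithm 1** Preconditioned LBreg with extrapolation and arbitrary restarts

**Require:** $\alpha>0$, $\;0<h\le 1/(\alpha\|PA\|_2^2)$

**Initialization:** $x^0=0$, $y^0=z^0=0$, $\tau_1=1$

**for** $k=1,2,\dots$

1. $z^k=y^{k-1}+hH(b-Ax^{k-1})$.
2. Either *restart*, with $\tau_{k+1}=1$ and $\beta_k=0$, or *continue*, with $\tau_{k+1}=\frac12\big(1+\sqrt{1+4\tau_k^2}\big)$ and $\beta_k=(\tau_k-1)/\tau_{k+1}$.
3. $y^k=z^k+\beta_k(z^k-z^{k-1})$ and $x^k=\alpha\operatorname{shrink}(A^Ty^k)$.

**end for**

---

Always restarting gives LBreg. Never restarting gives the Nesterov accelerated algorithm in its standard form, and other rules give the restarted algorithms. When $PA$ has orthonormal rows, these are the methods P-LBreg, PN-LBreg and PR-LBreg of Sun, Zhang and Cheng [14].

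Theorem 3.12 of [14] states that orthonormal rows maximize, among all equivalent systems, the ratio of the restricted strong convexity constant of [11] to the squared norm of the matrix. That theorem compares guarantees. It leaves open whether orthonormalization, or some better preconditioner computed from $A$, always keeps the number of support changes polynomial.

Theorem 3.7 shows that none does. For large $\alpha$, a single matrix forces exponentially many support changes under every preconditioner, on most signals of a family that is fixed in advance. The preconditioner may depend on the matrix and on the family in any way, but not on the individual signal. Proposition 4.2 shows that this restriction is needed. The argument has two steps.

**Step 1:** Build a dual polytope with many thin tubes on its boundary, one for each signal. Choose their directions so that, in every Euclidean metric, most tubes are much longer than they are wide and are also long compared with their distance from the origin.

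**Step 2:** Show that the iterates enter such a tube far from the optimum, and that they advance by an exponentially small distance between support changes.

### 1.3 Organization

Section 2 reviews earlier examples and gives the construction. Section 3 proves the lower bound. Section 4 treats the inverse scale space flow, the Lasso path and the cost of orthonormalization. Section 5 concludes, and the Appendix contains one probabilistic proof.

## 2 One Matrix for All Preconditioners

### 2.1 A brief review of exponential examples

**Regularization paths.** Gärtner, Jaggi and Maria [6] obtained an exponential path for support vector machines by stretching the dual of Goldfarb's cube. Mairal and Yu [12] proved that the Lasso path with $n$ variables has exactly $(3^n+1)/2$ pieces in the worst case. Their matrix is square and invertible, so orthonormalizing its rows leaves at most $n+1$ pieces. For the Lasso, this preconditioner was studied by Jia and Rohe [8].

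**Families of pivot rules.** For each norm, Black [2] constructs a cube on which the steepest edge simplex method is exponential. He also gives one cube for all norms in which the coordinate vectors have length one, and notes that this is not one example for all norms. Black and Xue [3] construct linear programs with no short coherent monotone path. These results concern edge walks and do not cover the dynamics considered here.

**Statistical lower bounds.** Kelner, Koehler, Meka and Rohatgi [9] prove sample complexity lower bounds for the preconditioned Lasso. Their preconditioners change the variables, whereas ours change the equations.

We know of no earlier exponential example for LBreg, the inverse scale space flow or the Lasso path that holds under all left preconditioners. The folding constraints below are a standard device in the tradition of Klee and Minty [10]. The idea of stretching a polytope to force a long path comes from [2, 6]. The new ingredients are the placement of the tubes, which leaves most of them stretched in every metric, and the analysis with momentum and restarts.

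### 2.2 The matrix and the signals

Fix an odd $d\ge7$, an even $q\ge2$ and an integer $r\ge2$. Put

$$m=1+r(d+1),\qquad L=600\,q^2m\,20^d,\qquad \eta=L^{-2},\qquad \varepsilon=2^{-d}.$$

A vector $y\in\mathbb R^m$ has one coordinate $t=t(y)$ and $r$ *blocks* $(y_{j,0},\dots,y_{j,d})$, $1\le j\le r$. Each block is divided into *pairs* $\kappa=(y_{j,i},y_{j,i+1})$ with $i$ even. For such a pair, write $X_\kappa=4q\,y_{j,i}$ and $Y_\kappa=8q^2y_{j,i+1}$.

For a given $j$, abbreviate

$$s=y_{j,0},\qquad w_0=t,\qquad w_i=Ly_{j,i}\quad(1\le i\le d).$$

The columns of $A$ of *type* $j$ are the vectors $a$ defined by

$$a^Ty=s+\eta\,c(y),\tag{2.1}$$

where $c$ runs through the following linear forms.

| Column | Form $c(y)$ | Range |
|---|---|---|
| cap | $0$ | |
| end | $t-s$ | |
| folds $(i,\pm)$ | $5^{-i}\big(\pm(2w_{i-1}-s)-w_i\big)$ | $1\le i\le d$ |
| guides $(\kappa,l)$ | $L\big(2lX_\kappa-Y_\kappa-(l^2-1)t\big)$ | $\kappa$ outside block $j$; $l$ even, $q\le\lvert l\rvert\le2q$ |

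The matrix $A$ consists of the columns of all $r$ types, so

$$n=r(d+1)\big(2+\tfrac12(q+2)(r-1)\big)\le qrm.$$

We index the entries of $x$ by the columns. The absolute coefficients of each form sum to at most $28q^2L$. Hence

$$|\eta\,c(y)|\le\|y\|_\infty/100.\tag{2.2}$$

A *signal* is specified by a type $j$ and, for each pair $\kappa$ outside block $j$, one of the $q$ odd integers $\sigma_\kappa$ with $q<|\sigma_\kappa|<2q$. Its support $S$ consists of these columns of type $j$: the cap, the end, the folds $(i,+)$, and the guides $(\kappa,\sigma_\kappa\pm1)$. Thus $|S|=m$. The signal $x^*$ is the indicator vector of $S$, and $b=Ax^*$.

Two vectors describe the tube belonging to this signal:

- $u$ has $s=w_1=\dots=w_d=1$, has $t=0$, and vanishes on the other blocks;
- $v$ has $t=1$, vanishes on block $j$, and has $X_\kappa=\sigma_\kappa$ and $Y_\kappa=\sigma_\kappa^2$ on all other pairs.

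Put $y^*=u+v$ and $y_\alpha=(1+1/\alpha)y^*$.

**Lemma 2.1.** *The matrix $A_S$ is invertible, and*

$$\|A^Tu\|_\infty=1,\qquad b^Tu=m-\tfrac75\eta,$$

$$a^Ty^*=1\quad(a\in S),\qquad |a^Ty^*|\le1-L^{-3}\quad(a\notin S).$$

*The signal $x^*$ is the unique solution of (1.1). If $\alpha\ge L^5$, then $x^*$ also solves (1.2) and $y_\alpha$ minimizes $g$.*

*Proof.* If $A_S^Ty=0$, then the cap, the end, the folds and the guides give in turn $s=0$, $t=0$, $w_i=0$ and $X_\kappa=Y_\kappa=0$. So $A_S$ is invertible.

By (2.2), columns of other types have absolute value at most $0.51$ at $u$ and at $y^*$, while columns of type $j$ are positive there.

At $y^*$, the forms of the end and of the folds $(i,+)$ vanish. The fold $(i,-)$ has $c=-2\cdot5^{-i}$. The guide $(\kappa,l)$ has $c=L(1-(\sigma_\kappa-l)^2)$, which is zero on $S$ and at most $-8L$ off $S$.

At $u$, all forms of type $j$ are nonpositive. The only nonzero ones in $S$ are the end, with $c=-1$, and the fold $(1,+)$, with $c=-2/5$. This proves the displayed formulas.

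Thus $y^*$ is a dual certificate for $x^*$ in (1.1). Every solution is supported in $S$ and so equals $x^*$. Finally, $\alpha\operatorname{shrink}(A^Ty_\alpha)=x^*$ when $\alpha\ge L^5$. Together with $Ax^*=b$, this is the optimality condition for (1.2) and (1.3). □

### 2.3 Every preconditioner stretches most tubes

Given $P$, write

$$\langle y,y'\rangle=y^TH^{-1}y',\qquad \|y\|=\langle y,y\rangle^{1/2}.$$

A norm without a subscript always means this one. Let $e_{j,i}$ be the coordinate vectors of the blocks, and let $\mu=\max_{j,i}\|e_{j,i}\|$.

**Definition 2.2.** A signal of type $j$ is *stretched* by $P$ if

$$\|v\|\ge\frac{\mu}{12q^2}\qquad\text{and}\qquad\|v\|\ge5\|e_{j,0}\|.\tag{2.3}$$

**Lemma 2.3.** *For every $P$, the fraction of signals that are not stretched is at most $2/q+86/\sqrt r$.*

The proof is in the Appendix.

Multiplying $P$ by a scalar, and dividing $h$ by its square, changes neither the iterates nor (2.3). For a stretched signal we therefore normalize so that $\|v\|=1$.

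Call a vector *small* if its $t$-coordinate is zero and its other coordinates are at most $5^{d+2}/L$ in absolute value. By (2.3),

$$\|\xi\|\le m\cdot12q^2\cdot5^{d+2}/L=\varepsilon^2/2\qquad\text{for every small }\xi.\tag{2.4}$$

Since $u-e_{j,0}$ is small, we also have, for $\alpha\ge L^5$,

$$\|u\|\le\tfrac14,\qquad\|y^*\|\le\tfrac54,\qquad\|y_\alpha\|\le\tfrac32.\tag{2.5}$$

## 3 Why Exponential?

In the lemmas of this section we fix $P$, a stretched signal with $\|v\|=1$, a parameter $\alpha\ge L^5$, and a run of Algorithm 1.

### 3.1 Preliminaries

Put $D=g-\min g$ and

$$p^k=z^k-z^{k-1},\qquad\zeta^k=z^{k-1}+\tau_kp^k,\qquad E_k=D(z^k)+\frac{\|y^k-z^k\|^2}{2h}.$$

We have $\|A^Ty\|_2\le\|PA\|_2\|y\|$ for all $y$. Therefore $D$ has a $(1/h)$-Lipschitz gradient for $\langle\cdot,\cdot\rangle$, and step 1 of Algorithm 1 is a gradient step for this inner product. Taking $y=u$ gives $\|PA\|_2\ge4$, so

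$$h\le1/(16\alpha).\tag{3.1}$$

For every $k\ge1$ we have $1/\tau_k\le1-\beta_k$. If there is no restart at $k$, then

$$\tau_{k+1}^2-\tau_{k+1}=\tau_k^2,\qquad\zeta^{k+1}=\zeta^k+\tau_{k+1}hH(b-Ax^k).\tag{3.2}$$

We regard the index $0$ as a restart. The following estimates are standard; compare [1].

**Lemma 3.1.** *Let $k\ge1$, and let $\ell<k$ be the last restart before $k$. For every $\bar y$,*

$$2h\big(D(z^k)-D(\bar y)\big)+\|z^k-\bar y\|^2\le\|y^{k-1}-\bar y\|^2,\tag{3.3}$$

$$2h\tau_k^2\big(D(z^k)-D(\bar y)\big)+\|\zeta^k-\bar y\|^2\le\|z^\ell-\bar y\|^2.\tag{3.4}$$

*Moreover,*

$$\|p^k\|^2\le2hE_{k-1},\qquad E_k+\frac{\|p^k\|^2}{2h\tau_k}\le E_{k-1},\qquad D(y^k)\le2E_k,\tag{3.5}$$

*and all $z^k$ and $\zeta^k$ lie in one ball of diameter $3$.*

*Proof.* Inequality (3.3) is the usual bound for a gradient step on a smooth convex function. It is also the case $k=\ell+1$ of (3.4).

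To pass from $k$ to $k+1$ without a restart, apply (3.3) at $k+1$ to $\hat y=(1-1/\tau_{k+1})z^k+\bar y/\tau_{k+1}$, and multiply by $\tau_{k+1}^2$. We have

$$\tau_{k+1}(y^k-\hat y)=\zeta^k-\bar y,\qquad\tau_{k+1}(z^{k+1}-\hat y)=\zeta^{k+1}-\bar y.$$

Convexity and (3.2) then show that the left side of (3.4) does not increase.

Taking $\bar y=z^{k-1}$ in (3.3) gives $D(z^k)+\|p^k\|^2/(2h)\le E_{k-1}$. Since $1-\beta_k^2\ge1/\tau_k$, the first two parts of (3.5) follow. Smoothness and $D\ge0$ give $h\|\nabla D\|^2\le2D$. Hence

$$D(y^k)\le E_k+\langle\nabla D(z^k),y^k-z^k\rangle\le2E_k.$$

Finally, $z^k$ lies between $z^{k-1}$ and $\zeta^k$. By (3.4) with $\bar y=y_\alpha$ and induction, all these points are within $\|y_\alpha\|\le3/2$ of $y_\alpha$. □

**Definition 3.2.** The *tube* is

$$\mathcal T=\{y:\ \|A^Ty\|_\infty\le1+L^{-3},\ \ a^Ty\ge1-3\eta\ \text{ for all }a\in S\}.$$

We call $(x,y)$ *admissible* if $y\in\mathcal T$, $\;0\le t(y)\le3/4$, and $\operatorname{sign}(x_a)\,a^Ty\ge1$ whenever $x_a\ne0$. A set of columns is *complete* if it contains the cap of type $j$ and, for every $i$, at least one of the two folds $(i,\pm)$ of type $j$.

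### 3.2 Technical lemmas and main result

The first lemma shows that the tube is thin and contains every point with a small dual gap.

**Lemma 3.3.** *We have $D(u)\le\frac32\eta$, and $D(y)\le3\eta$ implies $y\in\mathcal T$. Every $y\in\mathcal T$ satisfies*

$$\|y-u-t(y)v\|\le\varepsilon^2/2.\tag{3.6}$$

*If in addition $t(y)\le3/4$, then the end column $a\in S$ has $a^Ty<1$.*

*Proof.* By Lemma 2.1, $\min g=-m-m/(2\alpha)$. Hence $D(u)=\frac75\eta+m/(2\alpha)\le\frac32\eta$, and

$$D(y)=\sum_{a\in S}\phi(a^Ty)+\frac\alpha2\sum_{a\notin S}\operatorname{shrink}(a^Ty)^2,\qquad\phi(\nu)=1-\nu+\frac1{2\alpha}+\frac\alpha2\operatorname{shrink}(\nu)^2.$$

Here $\phi(\nu)\ge\max(1-\nu,0)$, and $\phi(\nu)=\frac\alpha2(\nu-1-1/\alpha)^2$ for $\nu\ge1$. So $D(y)\le3\eta$ gives $a^Ty\ge1-3\eta$ on $S$, and

$$\|A^Ty\|_\infty\le1+1/\alpha+\sqrt{6\eta/\alpha}\le1+L^{-3}.$$

Now let $y\in\mathcal T$. The cap gives $|s-1|\le3\eta$. Subtracting the cap from the other columns of $S$ gives $|c(y)|\le4$ for their forms. Thus $|w_0|\le6$ and $|w_i|\le2|w_{i-1}|+2+4\cdot5^i$, so $|w_i|\le10\cdot5^i$.

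For a pair outside block $j$, put $X'=X_\kappa-\sigma_\kappa t$ and $Y'=Y_\kappa-\sigma_\kappa^2t$. Its two guides in $S$ give $|2(\sigma_\kappa\pm1)X'-Y'|\le4/L$. Hence $|X'|\le2/L$ and $|Y'|\le12q/L$. Therefore $y-u-tv$ is small, and (3.6) follows from (2.4).

If $t\le3/4$, the value of the end column is $(1-\eta)s+\eta t\le1+L^{-3}-\eta/4<1$. □

Inside the tube, a support either nearly determines $t$ or leaves a very steep descent direction.

**Lemma 3.4.** *Let $I$ be a set of columns.*

*(a) If $I$ is complete, there is an interval of length $2\varepsilon$ containing $t(y)$ for all admissible $(x,y)$ with $\operatorname{supp}x=I$.*

*(b) If $I$ is not complete, there is a vector $\xi$ with $\|\xi\|\le\varepsilon^2$ such that $\xi^T(b-Ax)\ge\eta$ for all admissible $(x,y)$ with $\operatorname{supp}x=I$.*

*Proof.* Let $(x,y)$ be admissible with support $I$. Since $y-u-tv$ is small, $\|y\|_\infty\le2$ and $|y_{j',0}|\le0.6$ for $j'\ne j$. By (2.2), columns of other types have $|a^Ty|<1$, and columns of type $j$ have $a^Ty>0$. Thus $x\ge0$, and $I$ consists of columns of type $j$. By Lemma 3.3, the end is not in $I$.

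(a) The cap gives $1\le s\le1+L^{-3}$. Hence every fold of type $j$ has $c(y)\le1/L$, and every fold in $I$ has $|c(y)|\le1/L$. Choose signs $\chi_i$ with $(i,\chi_i)\in I$. Put $F(w)=|2w-1|$ and $\gamma=2\cdot5^d/L$. Then

$$|w_i-\chi_i(2w_{i-1}-1)|\le\gamma,\qquad|w_i-F(w_{i-1})|\le\gamma.$$

Let $\Lambda$ be the composition of the maps $w\mapsto\chi_i(2w-1)$, taken in the order $i=1,\dots,d$. It is affine with slope $\pm2^d$ and depends only on $I$.

These maps and $F$ are 2-Lipschitz. So $w_d$ is within $2^d\gamma\le1/4$ of both $\Lambda(t)$ and the $d$-fold iterate $F^{d}(t)\in[0,1]$. Thus $\Lambda(t)\in[-\frac12,\frac32]$, which proves (a).

(b) Since $x\ge0$, it suffices to find $\xi$ with $\|\xi\|\le\varepsilon^2$, $\;b^T\xi\ge\eta$, and $a^T\xi\le0$ for all $a\in I$.

*Case 1: for some $i$, neither fold $(i,\pm)$ is in $I$.* Let $\xi$ have $w_i=-5^{i+1}$ and $w_{i'}=5^{i+1}2^{i'-i}$ for $i'>i$, with all other coordinates zero. Then $\xi$ is small.

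All columns of type $j$ other than $(i,\pm)$ have $a^T\xi\le0$. On $S$, the only nonzero values are $5\eta$ for $(i,+)$ and, if $i<d$, $-4\eta$ for $(i+1,+)$. Hence $b^T\xi\ge\eta$.

*Case 2: the cap is not in $I$.* Let $\xi'$ have $s=t=0$ and $w_i=2w_{i-1}+5^i$ for $i\ge1$. Outside block $j$, let it have $X_\kappa=0$ and $Y_\kappa=1/L$. Since $0\le w_i\le5^{i+1}$, the vector $\xi'$ is small. Every fold and guide of type $j$ has $c(\xi')\le-1$, with equality on $S$.

Put $\xi=\eta y^*+\xi'$. Then $\|\xi\|\le\frac54\eta+\varepsilon^2/2\le\varepsilon^2$. The folds and guides of type $j$ have $a^T\xi\le0$, with equality on $S$. The cap and the end have $a^T\xi=\eta$. Hence $b^T\xi=2\eta$. □

Let $k_0$ be the first index with $E_k\le D(u)$, and let $k_0=\infty$ if there is none. Since $E_0\ge m$, we have $k_0\ge1$. The next lemma shows that momentum cannot carry the iterates along the tube before this time.

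**Lemma 3.5.** *We have $\|y^k-u\|\le\frac14+2\varepsilon^2$ for every index $k\le k_0$.*

*Proof.* We first prove by induction that $z^k$ and $y^k$ are within $\|u\|$ of $u$ for $k<k_0$. This is clear for $k=0$.

For $1\le k<k_0$, the inequality $E_k>D(u)$ reads $2h(D(z^k)-D(u))>-\beta_k^2\|p^k\|^2$. By (3.4) and the induction hypothesis,

$$\|\zeta^k-u\|^2\le\|u\|^2+\beta_k^2\|\zeta^k-z^{k-1}\|^2.$$

Consequently, for $0\le\lambda\le1-\beta_k^2$,

$$\begin{aligned}\|(1-\lambda)z^{k-1}+\lambda\zeta^k-u\|^2&=(1-\lambda)\|z^{k-1}-u\|^2+\lambda\|\zeta^k-u\|^2-\lambda(1-\lambda)\|\zeta^k-z^{k-1}\|^2\\&\le\|u\|^2.\end{aligned}$$

The points $z^k$ and $y^k$ correspond to $\lambda=1/\tau_k$ and $\lambda=(1+\beta_k)/\tau_k$. Both values are at most $1-\beta_k^2$, because $1/\tau_k\le1-\beta_k$. This completes the induction.

If $k_0$ is finite, (3.3) gives $\|z^{k_0}-u\|^2\le\|u\|^2+3h\eta$. Also $\|y^{k_0}-z^{k_0}\|^2\le2hE_{k_0}\le3h\eta$. Since $\sqrt{3h\eta}\le\varepsilon^2$, the claim follows from (2.5). □

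Write $t_k=t(y^k)$. For $k\ge k_0$, Lemmas 3.1 and 3.3 give $y^k\in\mathcal T$, $\;\|y^k-z^k\|\le\varepsilon^2$ and $\|p^{k+1}\|\le\varepsilon^2$. Hence, for $k,k'\ge k_0$,

$$|t_k-t_{k'}|\le\|z^k-z^{k'}\|+3\varepsilon^2,\qquad|t_{k+1}-t_k|\le4\varepsilon^2.\tag{3.7}$$

Summing the second part of (3.5) gives

$$\sum_{k>k_0}\|p^k\|^2/\tau_k\le3h\eta.\tag{3.8}$$

**Lemma 3.6.** *Let $k_0\le k'\le k''$. Suppose that $(x^k,y^k)$ is admissible for $k'\le k\le k''$, and that these $x^k$ have the same support. Then $|t_{k''}-t_{k'}|\le6\varepsilon$.*

*Proof.* For a complete support this follows from Lemma 3.4(a). Otherwise take $\xi$ from Lemma 3.4(b), so that $\langle\xi,H(b-Ax^k)\rangle\ge\eta$ throughout. Let $\ell$ be the first restart in $[k',k'']$, or $\ell=k''$ if there is none. By (3.2) and the diameter bound of Lemma 3.1,

$$h\eta\sum_{k'<k\le\ell}\tau_k\le\langle\xi,\zeta^\ell-\zeta^{k'}\rangle\le3\varepsilon^2.$$

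Put $\pi_k=\langle\xi,p^k\rangle$. Then $\pi_{k+1}\ge\beta_k\pi_k+h\eta$ for $k'\le k\le k''$. We claim that $\pi_k\ge h\eta\tau_k/2$ for $\ell<k\le k''$. This holds immediately after each restart. It is preserved by every other step, because (3.2) gives

$$\frac{\beta_k\tau_k}2+1=\frac{\tau_{k+1}^2+\tau_{k+1}-\tau_k}{2\tau_{k+1}}\ge\frac{\tau_{k+1}}2.$$

Therefore

$$h\eta\sum_{\ell<k\le k''}\tau_k\le2\langle\xi,z^{k''}-z^\ell\rangle\le6\varepsilon^2.$$

By the Cauchy–Schwarz inequality and (3.8),

$$\|z^{k''}-z^{k'}\|^2\le\Big(\sum_{k'<k\le k''}\tau_k\Big)\Big(\sum_{k'<k\le k''}\frac{\|p^k\|^2}{\tau_k}\Big)\le27\varepsilon^2.$$

The lemma now follows from (3.7). □

**Theorem 3.7.** *Let $0<\delta<1$, and let $d\ge7$ be odd. Construct $A$ with $q=2\lceil2/\delta\rceil$ and $r=\lceil(172/\delta)^2\rceil$. Then $A$ has full row rank, $m=O(d/\delta^2)$ rows, $n=O(d/\delta^5)$ columns, and rational entries of $O(d+\log(1/\delta))$ bits.*

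*For every preconditioner $P$, all but a fraction $\delta$ of the signals have the following property. For every $\alpha\ge L^5$, every $0<h\le1/(\alpha\|PA\|_2^2)$ and every choice of restarts in Algorithm 1, if*

$$\|x^K-x^*\|_\infty<\|x^*\|_\infty=1,$$

*then the support changes at least $2^{d-5}$ times along $x^0,\dots,x^K$.*

*Proof.* The size bounds follow from the construction. By Lemma 2.3, it suffices to treat a stretched signal.

The hypothesis gives $a^Ty^K>1$ on $S$ and $\|A^Ty^K\|_\infty\le1+2/\alpha$. Thus $y^K\in\mathcal T$. Lemma 3.3 gives $t_K>3/4$ and $\|y^K-u\|>3/4-\varepsilon^2$. By Lemma 3.5 and (3.6),

$$k_0<K,\qquad t_{k_0}\le\tfrac14+3\varepsilon^2<\tfrac13.\tag{3.9}$$

Let $k_2\le K$ be the first index after $k_0$ with $t_{k_2}>3/4$. Let $k_1\ge k_0$ be the last index before $k_2$ with $t_{k_1}<1/3$. Then $(x^k,y^k)$ is admissible for $k_1<k<k_2$. Divide these indices into $N$ maximal intervals of constant support. By Lemma 3.6 and (3.7),

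$$\tfrac5{12}<t_{k_2}-t_{k_1}\le6\varepsilon N+4\varepsilon^2(N+1)\le7\varepsilon(N+1).$$

The number of support changes is therefore at least $N-1\ge\frac5{84}2^d-2\ge2^{d-5}$. □

The family of signals does not depend on $P$. Hence the conclusion holds with probability at least $1-\delta$ when a random preconditioner and a uniform signal are drawn independently. Likewise, for any list of at most $1/(2\delta)$ preconditioners, at least half of the signals are hard for the entire list.

**Remark 3.8.** An exponentially large $\alpha$ is unavoidable. Consider any instance of (1.2) whose solution has $\|x^*\|_\infty\le\alpha$. A dual solution $\bar y$ satisfies $\|A^T\bar y\|_\infty\le2$. For P-LBreg we have $\|y\|=\|A^Ty\|_2$, and we may take $h=1/\alpha$. Summing (3.3) gives $D(y^k)\le2\alpha n/k$. Strong convexity of the primal objective then gives

$$\|x^k-x^*\|_2^2\le2\alpha D(y^k)\le4\alpha^2n/k.$$

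So the error falls below $1$ within $4\alpha^2n+1$ iterations.

## 4 Further Consequences

### 4.1 The inverse scale space flow and the Lasso path

The inverse scale space flow of $PAx=Pb$ is

$$\dot y=H(b-Ax),\qquad A^Ty\in\partial\|x\|_1,\qquad y(0)=0.\tag{4.1}$$

It has a solution in which $x$ is piecewise constant, has finitely many pieces, and ends at a solution of (1.1). The adaptive inverse scale space method computes one piece per step [4]. The preconditioned Lasso is

$$x_\lambda\in\arg\min_x\ \tfrac12\|P(Ax-b)\|_2^2+\lambda\|x\|_1,\qquad\lambda>0.\tag{4.2}$$

Neither problem involves $\alpha$ or a step size.

**Theorem 4.1.** *Let $A$ be as in Theorem 3.7. For every $P$, and all but a fraction $\delta$ of the signals, each such solution of (4.1) has at least $2^{d-3}$ distinct supports. So does each selection $\lambda\mapsto x_\lambda$ in (4.2).*

*Proof.* Take a stretched signal. Scaling $P$ only rescales time or $\lambda$, so assume $\|v\|=1$.

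On $Q=\{y:\|A^Ty\|_\infty\le1\}$, put

$$\Delta(y)=m-b^Ty=\sum_{a\in S}(1-a^Ty).$$

This function is nonnegative and vanishes only at $y^*$. Every $y\in Q$ with $\Delta(y)\le\Delta(u)=\frac75\eta$ lies in $\mathcal T$. If $A^Ty\in\partial\|x\|_1$, then $x^TA^T(y-u)\ge0$, and so

$$(b-Ax)^T(y-u)\le\Delta(u)-\Delta(y).\tag{4.3}$$

*The flow.* On each piece, $x^TA^Ty=\|x\|_1$ is constant. Hence $\dot\Delta=-\|\dot y\|^2$. By (4.3), $\|y-u\|$ does not increase until $\Delta(y)$ reaches $\Delta(u)$. At that moment $t<1/3$, by (2.5) and (3.6). Afterwards $y$ stays in $\mathcal T$ and ends at $y^*$, where $t=1$. Choose a time interval in which $t$ passes from $1/3$ to $3/4$ while staying between these values.

The function $\langle v,y-u\rangle$ differs from $t$ by at most $\varepsilon^2/2$. Its values therefore cover an interval of length at least $5/12-\varepsilon^2$.

On pieces with incomplete support, Lemma 3.4(b) gives $\|\dot y\|\ge\eta/\varepsilon^2$. Their total length is thus at most

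$$\frac{\varepsilon^2}{\eta}\int\|\dot y\|^2\le2\varepsilon^2.$$

By Lemma 3.4(a), each complete support contributes values in an interval of length at most $3\varepsilon$. So there are at least $(5/12-3\varepsilon^2)/(3\varepsilon)\ge2^{d-3}$ complete supports.

*The Lasso.* The vector $y_\lambda=H(b-Ax_\lambda)/\lambda$ satisfies $A^Ty_\lambda\in\partial\|x_\lambda\|_1$. It is the projection of $Hb/\lambda$ onto $Q$ in the norm $\|\cdot\|$. It is therefore continuous in $\lambda$, tends to $0$ as $\lambda\to\infty$, and tends to $y^*$ as $\lambda\to0$.

Let $\lambda_0$ be the smallest $\lambda$ with $\Delta(y_\lambda)=\Delta(u)$. Then $y_\lambda\in\mathcal T$ for $\lambda\le\lambda_0$. By (4.3),

$$\lambda\|y_\lambda-u\|\big(\|y_\lambda-u\|-\|u\|\big)\le\lambda\langle y_\lambda,y_\lambda-u\rangle\le\Delta(u)-\Delta(y_\lambda).\tag{4.4}$$

At $\lambda_0$ this gives $\|y_\lambda-u\|\le1/4$. Hence $t(y_\lambda)$ takes every value in $[1/3,3/4]$ for $\lambda\le\lambda_0$.

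At these points $\|y_\lambda-u\|\ge0.33$ and $\|y_\lambda\|\le2$, so (4.4) gives $\lambda\le56\eta$. Every $\xi$ with $\|\xi\|\le\varepsilon^2$ then satisfies

$$\xi^T(b-Ax_\lambda)=\lambda\langle\xi,y_\lambda\rangle\le112\,\eta\,\varepsilon^2<\eta.$$

By Lemma 3.4, all these supports are complete, and there are at least $(5/12)/(2\varepsilon)\ge2^{d-3}$ of them. □

There are only $2^n$ supports. For fixed $\delta$, the exponent in Theorem 4.1 is therefore optimal up to a constant factor.

### 4.2 Orthonormalization compared with a tailored preconditioner

**Proposition 4.2.** *Let $A$ be as in Theorem 3.7, and let $\alpha\ge L^5$. Run LBreg with $h=1/(\alpha\|PA\|_2^2)$ until $\|x^k-x^*\|_\infty<1$.*

*(a) For every signal there is a preconditioner, depending on that signal, for which this takes at most $\alpha n$ iterations and one support change.*

*(b) If $PA$ has orthonormal rows, then for all but a fraction $\delta$ of the signals it takes at least $400^d\alpha n$ iterations.*

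*Proof.* (a) For $\gamma>0$, let

$$H=\frac{y^*(y^*)^T}{m}+\gamma\Big(I-\frac{bb^T}{b^Tb}\Big),\qquad P=H^{1/2}.$$

Since $b^Ty^*=m$, the matrix $H$ is positive definite and $Hb=y^*$. Also $m\le\|A^Ty^*\|_2^2\le n$, so $1\le\|PA\|_2^2\le2n/m$ for small $\gamma$.

The iterates are $y^k=khy^*$ and $x^k=0$ while $kh\le1$. At the first $k$ with $kh>1$, we have $kh\le1+1/\alpha$. By Lemma 2.1, $x^k=\alpha(kh-1)x^*$, with a coefficient in $(0,1]$. This index is at most $2\alpha n/m+1\le\alpha n$.

(b) Take a stretched signal, and let $K$ be the stopping index. By (3.7), (3.9) and $t_K>3/4$, we have $\|z^K-z^{k_0}\|\ge0.4$. For LBreg all $\tau_k$ equal $1$, so (3.8) and the Cauchy–Schwarz inequality give $0.16\le3Kh\eta$. By (3.1), $K\ge\alpha L^2/2$. Since $n\le qm^2$, this is at least $400^d\alpha n$. □

Choose a signal as in (b), and regard the system from (a) as the original data. Orthonormalizing its rows multiplies the iteration count of LBreg by at least $400^d$. This is consistent with Theorem 3.12 of [14], but it shows that the optimality proved there for a guarantee does not extend to the actual speed on each instance.

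## 5 Conclusion

For sufficiently large $\alpha$, no left preconditioner chosen from the matrix alone bounds the number of support changes of LBreg by a polynomial, with or without Nesterov acceleration and restarts. The same is true of the number of supports on the inverse scale space flow and on the Lasso path.

These are worst-case asymptotic results, and the constants have not been optimized. The matrix has nearly parallel columns and the signals have $m$ nonzero entries, so the results do not conflict with the gains observed on random data in [14]. Preconditioners that change during the run are not covered.

## Appendix

*Proof of Lemma 2.3.* We first record a Littlewood–Offord estimate, proved by Esseen's Fourier method [5]. Let $v_0,\dots,v_k$ lie in a Euclidean space, with $\|v_i\|\ge1$ for $i\ge1$. Put $W=v_0+\sum_{i=1}^k\pm v_i$, with independent uniform signs. Then, for $R>0$,

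$$\Pr(\|W\|\le R)\le2(R+1)/\sqrt k.\tag{A.1}$$

To see this, let $\Gamma$ be a standard Gaussian vector. The Gaussian Fourier formula and Hölder's inequality give

$$\Pr(\|W\|\le R)\le2\,\mathbb E\,e^{-\|W\|^2/(2R^2)}\le2\,\mathbb E\prod_{i=1}^k\Big|\cos\frac{\langle\Gamma,v_i\rangle}R\Big|\le2\max_{i\ge1}\mathbb E\Big|\cos\frac{\langle\Gamma,v_i\rangle}R\Big|^k.$$

The density of $\langle\Gamma,v_i\rangle/R$ is unimodal and at most $R/\sqrt{2\pi}$. Its reduction modulo $\pi$ therefore has density at most $R/\sqrt{2\pi}+1/\pi$. Since $|\cos\theta|\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$, the last expectation is at most $(R+1)/\sqrt k$. This proves (A.1).

Now choose a signal uniformly. Its type $j$ is uniform, and given $j$, the numbers $\sigma_\kappa$ are independent and uniform.

*The first condition in (2.3).* Fix a block coordinate vector of norm $\mu$. It belongs to block $j$ with probability $1/r$. Otherwise it belongs to a pair $\kappa$ outside block $j$, with coordinate vectors $e$ and $e'$. Condition on $j$ and on all other $\sigma_{\kappa'}$. Then

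$$v=v_0+\sigma_\kappa\frac e{4q}+\sigma_\kappa^2\frac{e'}{8q^2}$$

for a fixed $v_0$.

Suppose that $\|v\|\le\gamma$ for three values of $\sigma_\kappa$. These values differ by at least $2$. So the first divided differences have norm at most $\gamma$, and the second has norm at most $\gamma/2$. Hence

$$\frac{\|e'\|}{8q^2}\le\frac\gamma2,\qquad\frac{\|e\|}{4q}\le\gamma+2q\gamma,$$

which gives $\mu\le12q^2\gamma$. Thus at most two of the $q$ values violate the condition. Its failure probability is at most $1/r+2/q$.

*The second condition in (2.3).* Order the blocks by decreasing $\|e_{j,0}\|$, and suppose that $j$ has $k\ge1$ predecessors. Condition on everything except the signs of $\sigma_\kappa$ in the first pairs of these $k$ blocks. These signs are independent and uniform, and they do not affect $\sigma_\kappa^2$. Therefore

$$v=v_0+\sum_{i=1}^k\pm v_i,\qquad\|v_i\|\ge\|e_{j,0}\|/4.$$

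After rescaling, (A.1) with $R=20$ bounds the failure probability by $42/\sqrt k$. Averaging over $j$ gives at most $1/r+84/\sqrt r$.

The two bounds sum to at most $2/q+86/\sqrt r$. □
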